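# ReLU Networks on High-Dimensional Gaussian Data: Activation Cascades and Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal inputs are a standard proxy for high-dimensional data. We show that for two-layer ReLU networks trained from vanishing initialization this proxy gives the wrong answer, however large the dimension. On Gaussian data each neuron goes through a cascade of activations before the loss moves, and the training points it misses are governed by the test error. Consider two Gaussian classes of $n$ points each, and let $q$ be the test error of the two-neuron interpolator, up to a factor of two. In sufficiently high dimension and at polynomial width, we prove that gradient flow finds an interpolator of asymptotically minimal norm if and only if $q\to0$. The relative excess of the squared norm is of order $\sqrt q$ unless $q$ is within a polylogarithmic factor of $1/n$ or smaller. The width needed to remove this excess is $\exp(\Theta(nq))$, with a sharp threshold at $2^{(1+o(1))nq}$ when $q\to0$. On pure noise, the learned squared norm is between $1.28$ and $2.08$ times the minimum, whereas the orthogonal model predicts a factor of at least $1+\sqrt2$.

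## 1 Introduction

A common explanation of generalization says that training from small initialization selects an interpolator of small norm. For regression with ReLU networks, the most complete evidence concerns orthogonal inputs. Boursier et al. (2022) proved convergence to a minimum-norm interpolator when the width is exponential in the sample size. Town et al. (2026) treated smaller widths. In their limit process the neurons grow one at a time, and each fits the remaining points on which it was active at initialization. The final norm is within a constant factor of the minimum.

The motivation for orthogonality is that independent points in dimension $d$ have inner products of order $d^{-1/2}$. But the initial preactivations of a random unit neuron are also of order $d^{-1/2}$. Once a neuron has grown by a constant factor, the interactions between inputs can therefore switch on a constant fraction of its inactive points. Those points rotate the neuron, which switches on others. Increasing $d$ does not weaken this effect. Which interpolator is learned on random data thus depends on where this *activation cascade* stops.

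**Contributions.** We analyze the cascade and follow the training to convergence. Below, $m$ is the width, $n$ is the size of each class, and $q$ is the error parameter defined in Section 2.

**Theorem 1 (Informal).** *On a mixture of two Gaussians in sufficiently high dimension, let $R$ be the squared norm learned from vanishing initialization, divided by the minimal one.*

- *At polynomial width, $R\to1$ if and only if $q\to0$. Moreover $R-1\asymp\sqrt q$ whenever $q\ge \log^6(n)/n$.*
- *The minimum norm is reached, up to an error vanishing with the dimension, if and only if $\log m\gtrsim nq$. For $q\to0$ the threshold is $\log_2m\sim nq$.*
- *On pure noise and at polynomial width, $1.28\le R\le2.08$.*

In this model, then, a network of realistic width minimizes the norm only on data for which the minimum-norm solution already generalizes.

The analysis of the cascade and the convergence to minimum norm hold in dimension polynomial in $n$. The other bounds on $R$ are proved for $d\ge5^n$. This requirement comes from a single union bound, in Proposition 4, which we have not been able to avoid.

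### 1.1 Related work

**Orthogonal and nearly orthogonal data.** The closest work is Town et al. (2026), who raise the question of non-orthogonal inputs. We use their description of small neurons by norm exponents, and adapt their argument that ties are non-generic. Boursier et al. (2026) show that on orthogonal data the minimum norm requires exponential width. Dana et al. (2025) prove interpolation at logarithmic width for $d\gtrsim n^2$, without identifying the interpolator. Lai et al. (2026) obtain nearly minimum-norm limits on high-dimensional data for one or two neurons, with a frozen output layer and a suitably chosen initialization. Here both layers are trained from random directions. An experiment of Boursier et al. (2022, Appendix A.2) on Gaussian inputs already showed a trained network visibly different from a two-neuron one.

**Early alignment.** Maennel et al. (2018) observed that small neurons align before they grow, and Kunin et al. (2025) describe training as an alternation of alignment and fitting. When inputs of the same class are positively correlated, an active neuron eventually captures its whole class (Chistikov et al., 2023; Min et al., 2024). With correlations of both signs the cascade can stop midway. Our counting lemma for it is an instance of the statistically equivalent blocks of Tukey (1947) and Fraser (1951).

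**Benign overfitting.** With unit noise per coordinate and class means $\pm\mu$, the quantity $n\|\mu\|^4/d$ is known to govern the test error of interpolators (Chatterji and Long, 2021; Frei et al., 2022). We show that it also governs whether the norm is minimized.

## 2 Setting

The network is $h_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x)$ with $\sigma(z)=\max(z,0)$. The loss is $\frac12\sum_i r_i^2$, where $r_i=y_i-h_\theta(x_i)$.

**Assumption 1.** There are two classes $I_+$ and $I_-$ of $n$ points each, with labels $y_i=\pm1$. The inputs are $x_i=y_i\mu+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\mathrm I_d/d)$. We write
$$\kappa:=\|\mu\|^2\sqrt{nd},\qquad q:=\Phi(-\kappa),\qquad \varepsilon:=n/\sqrt d,$$
where $\Phi$ is the standard normal distribution function. We assume $\kappa\le\log n$, and $d\ge n^{C_0}$ for a large absolute constant $C_0$.

Let $x_S:=\sum_{i\in S}x_i$. The minimum-norm interpolator is essentially a pair of neurons along $x_{I_+}$ and $x_{I_-}$. On a fresh positive point, the normalized preactivations in these two directions are asymptotically independent, with laws $\mathcal N(\pm\kappa,1)$. The test error of this pair, counting a zero output as an error, is thus asymptotically between $q$ and $2q$.

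**Assumption 2.** We have $a_j(0)=\alpha s_j$ and $w_j(0)=\alpha u_j$, with independent uniform signs $s_j$ and uniform unit vectors $u_j$.

Put $z_{ij}=x_i^\top w_j$, and call neuron $j$ *active* on point $i$ if $z_{ij}>0$. Gradient flow means that, for almost every $t$,
$$\dot w_j=a_j\sum_i r_i\sigma'_{ij}x_i,\qquad \dot a_j=\sum_i r_i\sigma(z_{ij}),\qquad \sigma'_{ij}\in\partial\sigma(z_{ij}).$$
The signs $s_j$ are preserved, and $b_j:=|a_j|=\|w_j\|$ at all times (Du et al., 2018). Solutions need not be unique. We exclude only those that balance on a repelling kink.

**Assumption 3.** For almost every $t$, $\sigma'_{ij}=0$ whenever $z_{ij}=0$ and $s_jr_i\ge1/2$.

On nearly orthogonal data, every small-step limit of gradient descent with $\sigma'(0)=0$ has this property. Indeed, while $s_jr_i>1/3$, an iterate with $z_{ij}>0$ moves away from the kink at speed at least $b_j/5$.

**Conventions.** Point $i$ is *friendly* to neuron $j$ if $y_i=s_j$, and *hostile* otherwise. The matrix $X$ has rows $x_i^\top$, and $K=XX^\top$. The letters $c,C$ denote positive absolute constants, and $O_*(\cdot)$ hides a factor $n^C$. "With high probability" refers to the data and the $(s_j,u_j)$, as $n\to\infty$.

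## 3 Limit process

While all neurons are small, $r\approx y$ and they evolve independently. In the clock $\tau=\alpha^{-1}\int b_j\,dt$, the rescaled neuron $w_j/\alpha$ follows the process below.

> **Algorithm 1 (activation cascade of a neuron with sign $s$ and direction $u$).**
> 1. Set $w(0)=u$ and $S=\{i\in I_s: x_i^\top u>0\}$.
> 2. Evolve by $\dfrac{dw}{d\tau}\in x_S-\sum_{k\in I_{-s}}\partial\sigma(x_k^\top w)\,x_k$.
> 3. Whenever $x_i^\top w$ reaches $0$ for some $i\in I_s\setminus S$, add $i$ to $S$ and continue.
> 4. Output the final set $S$. The points of $I_s\setminus S$ are *missed*.

Between activations this is the subgradient flow of a convex function, so it has a unique solution (Brézis, 1973). For a law $P$ on $\mathbb R^d$, define
$$\Gamma(\tau):=P\{x:\ x^\top w(\tau')<0\text{ for all }\tau'\le\tau\}.$$
This is the probability that a fresh point has not yet activated the neuron. A training point has no influence until it is activated, which ties the training count exactly to $\Gamma$.

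**Lemma 2.** *Let $k$ of the friendly points be independent with a common law $P$ that has a density. Fix the other points, and fix $u$ outside their span. There are independent uniform variables $V_1,\dots,V_k$ on $[0,1]$ such that, for all $\tau\in[0,\infty]$, the number of these $k$ points not yet activated is $\#\{l:V_l<\Gamma(\tau)\}$.*

*Almost surely these points are activated one at a time after time $0$. Each activation is strict: on the path continued without that point, its preactivation is positive at times arbitrarily soon afterwards.*

Unless stated otherwise, $P$ is the law of the friendly class and $k=n$.

**Theorem 3.** *For every $\eta>0$ there are $\kappa_\eta,c_\eta>0$ such that, for large $n$, the following hold outside an event of probability $\exp(-c_\eta n/(1+\kappa)^8)$.*

1. *$cq\le\Gamma(\infty)\le\min(Cq,\frac14+\eta)$.*
2. *If $\kappa\ge\kappa_\eta$, then $|\Gamma(\infty)/q-\frac12|\le\eta$.*
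3. *If $\kappa=0$, then $\Gamma(\infty)\ge\frac18-\eta$.*

On pure noise a neuron therefore captures between $3/4$ and $7/8$ of its class, up to $o(1)$. On orthogonal data it keeps one half.

## 4 Saddle-to-saddle dynamics

We next connect the cascade to the end of training. Let $B$ be a large absolute constant, and take $C_0$ so large that $\varepsilon\le n^{-3B}$.

**Assumption 4.** (i) At initialization, every point has an active friendly neuron, and every neuron is active on a friendly point. (ii) For every nonempty subset $S$ of a class and every point $i\notin S$ of that class, $|x_i^\top x_S|\ge n^{2B}\varepsilon^2$.

**Proposition 4.** *With high probability $\|K-\mathrm I\|\le\varepsilon$. If $4\log n\le m\le2^{n/2}$ and $d\ge5^n$, then Assumption 4 also holds with high probability.*

**Theorem 5.** *Almost surely on the event $\|K-\mathrm I\|\le\varepsilon$, the following hold for all small enough $\alpha$ and every solution satisfying Assumption 3.*

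1. *Under Assumption 4, the flow converges to an interpolator $\theta_\infty$. Each class is partitioned into sets $T_1,T_2,\dots$, fitted in successive jumps and associated with distinct friendly neurons $j_1,j_2,\dots$. The set $T_1$ is the output of Algorithm 1 for $j_1$. The union $T_1\cup\dots\cup T_l$ contains every friendly point on which $j_l$ is initially active. Summing over the sets of both classes,*
$$\tfrac12\|\theta_\infty\|^2=\sum_T\sqrt{|T|}+O_*(\varepsilon).$$
2. *If each class has a friendly neuron that misses no point, the same holds without Assumption 4, and $T_1$ is the whole class.*

**Sketch of proof.** On each plateau, every small neuron completes a cascade on the unfitted points and then grows at an explicit rate. Generically, the neurons that first reach constant size share one active set. They fit that set while disturbing the earlier neurons by only $O_*(\varepsilon)$. Such a disturbance moves a preactivation on an unfitted point by $O_*(\varepsilon^2)$, which is below the margin in Assumption 4. The full proof is in Appendix B.

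## 5 Implicit bias

Let $\theta_{\rm opt}$ be a minimum-norm interpolator, and let $R:=\|\theta_\infty\|^2/\|\theta_{\rm opt}\|^2$.

**Theorem 6.** *Let Assumptions 1–3 hold and $m\ge4\log n$. In each case below, with high probability and for all small enough $\alpha$, the flow converges to an interpolator that satisfies the stated bound.*

1. *If $d\ge5^n$ and $\log m\le\sqrt n$, then $R\le1+C\sqrt q+C\log(m)\log^2(n)/\sqrt n$.*
2. *If $d\ge5^n$ and $\log m\le c\,nq$, then $R\ge1+c\sqrt q$.*
3. *If $\log m\ge C\,nq$, then $R=1+O_*(\varepsilon)$.*
4. *Suppose $\kappa\to\infty$ and fix $\eta>0$. If $\log_2m\ge(1+\eta)nq$, then $R=1+O_*(\varepsilon)$. If $d\ge5^n$ and $\log_2m\le(1-\eta)nq$, then $R\ge1+c_\eta\sqrt q$.*
5. *If $\kappa=0$, $d\ge5^n$ and $\log m=o(\sqrt n/\log^2n)$, then $1.28\le R\le2.08$.*

By items 1 and 2, at polynomial width $R\to1$ exactly when $\kappa\to\infty$, which is the condition for benign overfitting.

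The exponent $nq$ in item 4 is asymptotically the number of points of a class that correlate negatively with the sum of the others. In effect, some neuron must be active on those points from the start, and its cascade then collects the rest.

For comparison with item 5, take orthonormal inputs and $\log m=o(n)$ in the limit process of Town et al. (2026). Fix $k$. By Hoeffding's inequality and a union bound over $k$-tuples of neurons, the $l$-th jump in a class fits $(2^{-l}+o(1))n$ points for each $l\le k$. The corresponding ratio is at least $\sum_{l\ge1}2^{-l/2}-o(1)=1+\sqrt2-o(1)$. Hence the orthogonal model is not the limit of the Gaussian model as $d\to\infty$.

## 6 Conclusion

Arbitrarily weak interactions between inputs change the interpolator that a ReLU network learns. On Gaussian mixtures, the test error determines both the order of the excess norm and the width that removes it.

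Two questions remain. The first is whether all of Theorem 6 holds in polynomial dimension. For this it would suffice to prove the margin in Assumption 4(ii) for the sets that the flow actually visits. The second is the exact value of $R$ for bounded $\kappa$, which depends on the cascades on later plateaus.

# Appendix

The standard Gaussian estimates (G1)–(G5) are collected in Appendix D. When only one class is involved, we take it to be $I_+$.

## A Proofs of Lemma 2 and Theorem 3

### A.1 Proof of Lemma 2

Reveal each random point only when it is activated. The number left after time $0$ is $\mathrm{Bin}(k,\Gamma(0))$. At any activation time, the history constrains an unrevealed point only to lie in the cone defining the current value $\Gamma_{\rm now}$. The unrevealed points are therefore independent, with law $P$ conditioned on that cone.

Let $\tilde w$ be the path continued without the unrevealed points, and let $\tilde\Gamma$ be its function $\Gamma$. Let $u^\perp\ne0$ be the component of $u$ orthogonal to all fixed and revealed points. Then $(u^\perp)^\top\tilde w$ is a positive constant. Translating $x$ along $u^\perp$ thus translates $\max_{\tau'\le\tau}x^\top\tilde w(\tau')$. By Fubini's theorem, this maximum is almost surely nonzero for each fixed $\tau$.

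It follows that $\tilde\Gamma$ is continuous and that hitting times have no atoms. Applying the same fact at all rational $\tau$ shows that crossings are strict.

By continuity, the value of $\tilde\Gamma$ at the hitting time of an unrevealed point can be represented by a uniform variable on $(0,\Gamma_{\rm now})$, where values below $\tilde\Gamma(\infty)$ mean "never". The next activation occurs at the largest of these variables. This is the recursion that generates uniform order statistics in decreasing order. ∎

### A.2 Proof of Theorem 3

Work on the event (G1). If $\tau_i$ is the activation time of $i$, then
$$w(\tau)=u+\sum_{i\in I_+}(\tau-\tau_i)_+x_i-\sum_{k\in I_-}\beta_k(\tau)x_k,\qquad 0\le\beta_k(\tau)\le\tau.$$
The coefficient $\beta_k$ increases only when $x_k^\top w\ge0$, which forces $(1-\varepsilon)\beta_k\le\varepsilon(1+2\sqrt n\,\tau)$. With $t=\sqrt n\,\tau$, we get
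$$0\le\beta_k\le C\varepsilon(1+t).\tag{1}$$

Let $p(t)$ be the activated fraction of $I_+$, and let $x$ be a fresh positive point. Conditionally on the sample and $u$, the vector $\sqrt d\,(x^\top u,(x^\top x_i)_i)$ is Gaussian. Its covariance is within $2\varepsilon$ of the identity, and its mean is within $2n\|\mu\|$ of $(0,(y_i\kappa/\sqrt n)_i)$. Both errors are below any prescribed power of $1/n$ when $C_0$ is large.

Couple this vector with one that has exactly that mean and identity covariance, and list the friendly points in order of activation. By (1), with probability at least $1-e^{-n}$ over $x$, for all $t$,
$$\big|\sqrt d\,x^\top w-Z(t)\big|\le\frac{1+t}{n},\qquad Z(t):=g+\int_0^tY(p(t'))\,dt'.\tag{2}$$
Here $g$ is standard normal, and $Y$ is an independent Brownian motion with drift $\kappa$. Both are independent of the path $p$.

Take $\zeta=\min(\zeta_0,\kappa^{-4})$, with $\zeta_0$ small in terms of $\eta$. The empirical distribution function of $n$ uniform variables deviates by more than $\zeta$ with probability at most $2e^{-2n\zeta^2}$ (Massart, 1990). Outside this event, Lemma 2 gives $|1-p-\Gamma|\le\zeta$ at all times. In particular, $|p(0)-\frac12|\le2\zeta$.

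**Upper bound.** Evaluating (2) at $t=0$ and as $t\to\infty$ gives
$$\Gamma(\infty)\le\mathbb P\big(g\le\tfrac1n,\ Y(p(\infty))\le\tfrac1n\big)+e^{-n}=\big(\tfrac12+o(1)\big)\Phi\big(-\kappa\sqrt{p(\infty)}\big).\tag{3}$$

**Bounded $\kappa$.** By (2), the fresh point is never activated if $g<-1/n$ and $Y<-1/n$ on $[p(0),1]$. For bounded $\kappa$, this event has probability bounded away from zero. For $\kappa=0$, the arcsine law gives $\mathbb P(Y<0\text{ on }[a,1])=\pi^{-1}\arcsin\sqrt a$, which is $1/4$ at $a=1/2$. This proves item 3.

**Large $\kappa$.** In this paragraph $o(1)$ refers to $\kappa\to\infty$. Put $t_0=\kappa^{-1/2}$. The variable $Z(t_0)$ has mean at least $\sqrt\kappa/3$ and variance at most $2$. Hence $\Gamma\le e^{-c\kappa}$ at that time, and
$$p(t_0)\ge1-2\kappa^{-4}.\tag{4}$$
With (3), this gives $\Gamma(\infty)\le(\frac12+o(1))q$.

For the converse, write $Y(p)=pY(1)+Y^\circ(p)$, where $Y^\circ$ is a Brownian bridge independent of $Y(1)$. Consider the event
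$$g<-\kappa^{-1/4},\quad Y(1)<-4\kappa^{-3/2},\quad \sup_{[0,1]}Y^\circ\le\tfrac12\kappa^{1/4},\quad \sup_{[1-2\kappa^{-4},1]}Y^\circ\le\kappa^{-3/2}.\tag{5}$$
Its probability is $(\frac12-o(1))q$, because shifting the argument of $\Phi(-\kappa)$ by $o(1/\kappa)$ changes its value by a factor $1+o(1)$. On this event,
$$Z(t)\le-\tfrac12\kappa^{-1/4}-\kappa^{-3/2}(t-t_0)_+<-(1+t)/n .$$
This proves item 2. Item 1 follows from item 2 with $\eta=1/4$, the bounded case, and (3). ∎

For large $\kappa$, call a neuron *regular* if (G1) and (4) hold for it. We have shown that this fails with probability at most $e^{-cn/\kappa^8}$.

## B Proof of Theorem 5

Fix the data and the initial directions. Take any sequence $\alpha\to0$ with corresponding solutions. It suffices to prove the theorem along a subsequence, so we may assume that all finite sets below are independent of $\alpha$.

Write $\lambda=\log(1/\alpha)$. In this appendix, $o(\cdot)$, $O(\cdot)$ and $\alpha^{\Omega(1)}$ refer to $\alpha\to0$ and may depend on everything that has been fixed. The exponents hidden in $O_*$ do not depend on $B$, which is chosen much larger than they are.

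### B.1 Preliminaries

Let $z_j=Xw_j$, let $v_{ij}=s_j\sigma'_{ij}r_i$, and write $w_j=\alpha u_j+X^\top c_j$. Then
$$\dot c_j=b_jv_j,\qquad \dot z_j=b_jKv_j,\qquad \dot b_j=s_jr^\top z_j^+ .$$
Let $A_j$ be the coordinate projection onto the active points of $j$, and let $h^j=s_jb_jz_j^+$ be its output vector. For almost every $t$, we have $(Kv_j)_i=0$ wherever $z_{ij}=0$. Those coordinates of $v_j$ thus have norm at most $\varepsilon\|v_j\|$. Consequently
$$\|v_j\|\le2\|A_jr\|,\qquad \dot h^j=s_j\big(\dot b_jz_j^++b_j^2A_jKv_j\big),\qquad r^\top\dot h^j=\dot b_j^2+\|\dot w_j\|^2\ge\tfrac12b_j^2\|A_jr\|^2.\tag{6}$$
We use three consequences.

**(P1)** The loss decreases, so $\|r\|\le2\sqrt n$, $|\dot b_j|\le3\sqrt n\,b_j$ and $\|\dot h^j\|\le C\sqrt n\,b_j^2$.

**(P2)** Suppose $y_ir_i\ge4\varepsilon\sqrt n$. Then a positive $z_{ij}$ increases if $i$ is friendly and decreases if $i$ is hostile, at speed at least $b_jy_ir_i/2$.

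**(P3)** Suppose the neurons in a set $\mathcal S$ are inactive outside a set of points $I$, and their joint output has modulus at least $2/3$ at each point of $I$. Then $\sum_{j\in\mathcal S}b_j^2\mathbf 1\{z_{ij}>0\}\ge1/2$ on $I$. Hence
$$r_I^\top\sum_{j\in\mathcal S}\dot h^j\ge\tfrac14\|r_I\|^2,\qquad \|v_j\|\le2\|r_I\|\quad(j\in\mathcal S).$$

**Growth directions.** Let $U$ be a set of points, thought of as unfitted. For $S\subseteq U\cap I_s$, let $D(S,U)$ be the point of least norm in the polytope
$$\mathcal P=\Big\{x_S-\sum_{k\in U\cap I_{-s}}\beta_kx_k:\ \beta_k\in[0,1]\Big\}.$$
Comparison with $\beta=0$ shows that the optimal coefficients satisfy $\|\beta\|\le3\varepsilon\sqrt n$. Thus $\|D\|^2=|S|+O_*(\varepsilon)$.

The constraints $\beta_k\le1$ are slack, so slightly rescaling a hostile point leaves $D$ unchanged. Lengthening a point $i\in S$ strictly increases $\|D\|$, because $x_i^\top D>0$. Finally, if $S\ne\emptyset$ and $i\notin S$ is friendly, then $D$ does not depend on $x_i$, so $x_i^\top D\ne0$ almost surely.

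Let $S_j$ denote the set of friendly points of $U$ on which $j$ is active.

**Lemma 7.** *Suppose $r=y\mathbf 1_U+o(1)$ uniformly on a time interval. Then $\dot b_j/b_j\le\|D(S_j,U)\|+o(1)$.*

*If $S_j\ne\emptyset$ initially, then after time $O(1)$ the set $S_j$ is constant, and $D=D(S_j,U)$ satisfies $x_i^\top D<0$ for all friendly $i\in U\setminus S_j$. After an elapsed time $t\to\infty$, we have $w_j/b_j=D/\|D\|+o(1)$, and $\log b_j$ has increased by $(\|D\|+o(1))t$.*

*Proof.* By (P2), $S_j$ can only grow. While it is constant, Assumption 3 gives $\dot w_j=b_j(\pi+o(1))$, where $\pi$ minimizes $\pi^\top w_j$ over $\mathcal P$. Therefore $\pi^\top w_j\le D^\top w_j$, which is the first claim. Also $\pi^\top D\ge\|D\|^2$, so $F=D^\top w_j/\|D\|$ satisfies $\dot F\ge(\|D\|-o(1))b_j$.

By (P1) and (P2), a friendly preactivation reaches a constant multiple of the starting value of $b_j$ in unit time, and keeps increasing. So $b_j$ stays above such a multiple, and $F$ becomes positive in time $O(1)$. From then on, $\chi=F/b_j$ satisfies
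$$\dot\chi\ge\|D\|(1-\chi^2)-o(1).$$
If $S_j$ stays constant for a long enough time $O(1)$, then $\chi$ comes and stays so close to $1$ that $z_{ij}$ has the sign of $x_i^\top D$ for all friendly $i\in U\setminus S_j$. These signs must be negative, and $S_j$ never changes again. Since it can change at most $n$ times, the remaining claims follow from the inequalities for $\chi$, $F$ and $b_j$. ∎

**Shapes.** Say that $j$ has *shape $S$ with error $\delta$* if $b_j/\alpha\to\infty$ and $\|c_j/b_j-\mathbf 1_S/\sqrt{|S|}\|\le\delta$. Call $S$ *stable in $U$* if $x_i^\top x_S<0$ for every $i\in U\setminus S$ of its class. For such $S$ and $i$, Assumption 4(ii) gives
$$c_{ij}=0,\ \ \delta\le n^{3B/2}\varepsilon\quad\Longrightarrow\quad \frac{z_{ij}}{b_j}\le\frac{x_i^\top x_S}{\sqrt{|S|}}+\varepsilon\delta+o(1)<0.\tag{7}$$
Thus $c_{ij}$ stays zero as long as the error stays in this range.

**Lemma 8.** *Suppose that at time $t'$ neuron $j$ has shape $S\subseteq U$ with error $O_*(\varepsilon)$, that $S$ is stable in $U$, and that $c_{ij}=0$ for friendly $i\in U\setminus S$. Suppose that on a following interval there are functions $\rho,f\ge0$ with $\int f\le2n^B\varepsilon$ such that*

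- *$|s_jr_i-\rho|\le f$ for $i\in S$;*
- *$|r_i|\le f$ for friendly $i\notin U$;*
- *$s_jr_i\le f$ for hostile $i$.*

*Then $j$ keeps shape $S$ with error $O_*(\varepsilon+\int f)$, and it stays inactive on the friendly points of $U\setminus S$.*

*Proof.* The function $Q(t)=b_j(t')/\sqrt{|S|}+\int_{t'}^tb_j\rho$ is nondecreasing. As long as $\|c_j-Q\mathbf 1_S\|\le n^{4B/3}\varepsilon Q$, we have $b_j\le2\sqrt n\,Q$, the neuron is active on $S$, and (7) applies. The friendly coordinates of $c_j-Q\mathbf 1_S$ then vary by $O_*(Q\int f)$.

A hostile coordinate rises by at most the same amount. It falls only while $z_{ij}\ge0$, which forces $c_{ij}\ge-O_*(\varepsilon Q)$. So $\|c_j-Q\mathbf 1_S\|=O_*((\varepsilon+\int f)Q)$, and the assumed bound is never reached. ∎

### B.2 The induction

We prove item 1 first. We construct times $t_k$ and sets $U$, with complement $I$, that have the following properties.

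**(H1)** For $i\in U$, $y_ir_i=1+o(1)$ throughout $[0,t_k]$. Also $r_I(t_k)=o(1)$.

**(H2)** At time $t_k$, each neuron is of one of two kinds.

- A *live* neuron has $S_j\ne\emptyset$ and $b_j=\alpha^{-\ell_j+o(1)}$, with exponent $\ell_j\in[-1,0)$.
- A *settled* neuron has a shape $S\subseteq I$ that is stable in $U$, with error $O_*(\varepsilon)$. It is inactive on $U$, and $c_{ij}=0$ for friendly $i\in U$.

**(H3)** The settled neurons satisfy $\sum b_j^2=\sum_T\sqrt{|T|}+O_*(\varepsilon)$, where $T$ ranges over the sets fitted so far.

These hold at time $0$, with all points in $U$. Each step adds errors $O_*(\varepsilon)$ whose size does not depend on the earlier errors. There are at most $2n$ steps, so the bounds are uniform in $k$.

Each estimate below is first derived on the maximal interval on which the stated activation patterns hold. By (P2) and (7), the estimate then shows that these patterns persist.

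### B.3 Slow growth

If $U\ne\emptyset$, there is a live neuron, by Assumption 4(i) and (P2). Let $t'$ be the first time after $t_k$ at which a live neuron has $b_j=1/\lambda$. Until then, (P1) and (P3) give
$$\tfrac{d}{dt}\|r_I\|\le-\tfrac14\|r_I\|+O(\lambda^{-2}).$$
Over a time $O(\lambda)$, both $\|r_I\|$ and its integral are therefore $o(1)$. The settled neurons undergo a relative change $o(1)$, and Lemma 7 applies to the live ones.

It follows that $t'-t_k=(\Delta+o(1))\lambda$, where $\Delta=\min_j\,(-\ell_j/\|D(S_j,U)\|)>0$. Each live exponent increases by $\Delta\|D(S_j,U)\|$.

At time $t'$, every live neuron has shape $S_j$ with error $O_*(\varepsilon)$. The set $S_j$ is stable in $U$, because $x_i^\top D=x_i^\top x_{S_j}+O_*(\varepsilon^2)$. Assumption 3 gives $c_{ij}=0$ for friendly $i\in U\setminus S_j$. The neuron is inactive on the hostile points of $U$, by (P2) and $\int b_j\gg\alpha$.

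**The first plateau follows Algorithm 1.** In the clock $\tau$, the paths $w_j/\alpha$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and their activation times converge to some $\tau_i\in[0,\infty]$. The limit solves step 2 of Algorithm 1 with $S=\{i:\tau_i\le\tau\}$. For an initially inactive point, it satisfies $x_i^\top w\le0$ before $\tau_i$, with equality at $\tau_i$ if that time is finite.

Suppose the limit agrees with Algorithm 1 up to some activation. Its next activation cannot precede that of the algorithm, since the latter is a first hitting time. It cannot come later either, since crossings are strict by Lemma 2. Only one point is at zero at that time. By induction the two processes agree. By Lemma 7, all activations on the plateau occur at bounded $\tau$. Hence $S_j$ is the output of Algorithm 1.

**No ties.** Let $J$ be the set of live neurons whose exponent is now $0$. We claim that almost surely they all have the same set $S_j=T$.

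Otherwise there are $j,j'\in J$ and a point $i\in S_j\setminus S_{j'}$. Activations on unfitted friendly points are permanent. So $i$ has never belonged to the set of $j'$, or to that of a neuron which caused an earlier jump.

Fix the combinatorial history and rescale $x_i$. The earlier values of $\Delta$ are unchanged, as is the time at which the exponent of $j'$ reaches $0$. The exponent of $j$ at that time is strictly increasing in the scale. Thus at most one scale gives a tie. There are finitely many histories, so ties occur only for a null set of data.

### B.4 Rapid fitting

Put $t_{k+1}=t'+\sqrt\lambda$. Until then, the live neurons outside $J$ have size $\alpha^{\Omega(1)}$, and their exponents do not change.

Let $s$ be the label of $T$, and set $\gamma=\sqrt{|T|}$ and $M=\sum_{j\in J}b_j^2$. Let $\Pi$ be the orthogonal projection onto the vectors supported on $I\cup T$ whose entries over $T$ sum to zero. Write
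$$r_{I\cup T}=s\rho\mathbf 1_T+\varphi,\qquad \varphi=\Pi r,\qquad E(t)=\int_{t'}^t\|\varphi\|.$$

**Phase 1.** This phase lasts while $\rho>\|\varphi\|+4\varepsilon\sqrt n$, $E<n^B\varepsilon$ and $t<t_{k+1}$.

By (P2), (P3) and (7), the settled neurons remain inactive on $U$ and undergo a relative change $O_*(E)$. By Lemma 8 with $f=\|\varphi\|$, the neurons of $J$ keep shape $T$ with error $\delta=O_*(\varepsilon+E)$. They are inactive on $U\setminus T$. Since $\varphi\perp\mathbf 1_T$ and $\|\varphi\|\le\rho$,
$$\dot b_j=(1+O_*(\delta))\gamma\rho\,b_j\quad(j\in J),\qquad \rho=1-M/\gamma+O_*(\delta).\tag{8}$$

For $j\in J$ we have $A_jv_j=\rho\mathbf 1_T+sA_j\varphi$ and $\|v_j\|\le4\gamma\rho$. Hence
$$\tfrac{d}{dt}\|\Pi z_j^+\|\le b_j\|\varphi\|+8\varepsilon\dot b_j.$$
As $b_j$ increases, this gives $\|\Pi z_j^+\|\le b_jG$, where $G=E+n^C\varepsilon$ for a suitable absolute $C$. Apply (6) to $J$ and (P3) to the settled neurons:
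$$\tfrac12\tfrac{d}{dt}\|\varphi\|^2\le-\tfrac14\|r_I\|^2-M\|\varphi_T\|^2+\|\varphi\|\big(\dot MG+\alpha^{\Omega(1)}\big).$$
When $M<1/4$, we have $\|\varphi_T\|\le MG+\alpha^{\Omega(1)}$, and $M\le\dot M$ by (8). Since $\dot G=\|\varphi\|$, for all values of $M$ we obtain
$$\ddot G+\tfrac14\dot G\le2\dot MG+\alpha^{\Omega(1)}.\tag{9}$$

Split the phase according to the value of the increasing function $M$.

- While $M\le1/4$, and while $M\ge\gamma-1/4$, the total increase of $M$ is at most $1$. By (9) and Grönwall's inequality, $\dot G+G/4$ grows by a bounded factor.
- In between, (8) gives $M(\gamma-M)\le\dot M\le\gamma^2$. This period lasts at most $2\log(4\gamma)/\gamma$. During it, $\dot G+\gamma G$ grows at exponential rate at most $2\gamma$, hence by a factor at most $(4\gamma)^4$.

The term $\alpha^{\Omega(1)}$ contributes only $o(1)$. Thus $\|\varphi\|+E=O_*(\varepsilon)$, and the bound on $E$ does not end the phase.

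Also, $M$ starts at $\lambda^{-2}$ or above, grows at exponential rate at least $\varepsilon$, and is bounded. So the phase ends after time $O(\log\lambda)$, with $\rho=O_*(\varepsilon)$. At that moment $\|r_{I\cup T}\|=O_*(\varepsilon)$ and $M=\gamma+O_*(\varepsilon)$.

**Phase 2.** Until $t_{k+1}$, apply (P3) to the points $I\cup T$ and to the settled neurons together with $J$. This gives $\int\|r_{I\cup T}\|=O_*(\varepsilon)$ and $r_{I\cup T}(t_{k+1})=o(1)$. So the neurons of $J$ are now settled with respect to $U\setminus T$, and (H1) and (H3) hold.

**The other live neurons.** Take $f=\|\varphi\|$ in Phase 1 and $f=\|r_{I\cup T}\|$ afterwards.

- If $S_j\subseteq T$, apply Lemma 8, with $\rho$ replaced by $0$ in Phase 2. The neuron becomes settled, and its size is $o(1)$.
- If $S_j\not\subseteq T$, the neuron stays live by (P2).
- If moreover $s_j=-s$, apply Lemma 8 with $\rho=1$ through this jump and the next plateau, adding $O(\lambda^{-2})$ to $f$. The set $S_j$ does not change.

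This proves (H2). The last point also shows that the first set fitted in either class is an output of Algorithm 1.

### B.5 Conclusion of the proof

When $U=\emptyset$, apply (P3) to all neurons. The residual decays exponentially from $o(1)$, so the parameters converge to an interpolator and move by only $o(1)$. Choose one neuron $j_l$ from each set $J$. Item 1 now follows from (H3) and (P2).

For item 2, run the same argument, but call every neuron live unless it belongs to an earlier set $J$. A neuron that misses no point becomes active on its whole class in time $O(1)$. By the first claim of Lemma 7, a neuron of the same sign grows at a strictly smaller rate as long as it is not active on the whole class. Once its class is fitted, its growth rate is at most $o(1)$.

Hence any neuron whose exponent reaches $0$ has been active on its whole class since time $o(\lambda)$, and it is aligned by Lemma 7. The two classes almost surely do not tie, by the rescaling argument. So there are exactly two jumps. The neurons that take part in them have no inactive friendly points, so (7) and Assumption 4 are not needed. For all other neurons, only the upper bounds on their sizes are used. ∎

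## C Proof of Theorem 6

### C.1 From missed points to the norm

Suppose Assumption 4 holds, and consider one class. Let $N_l$ be the number of its points outside $T_1\cup\dots\cup T_l$, and put $\nu=N_1/n$. We claim that with high probability
$$\sqrt{1-\nu}+\sqrt\nu\ \le\ \frac1{\sqrt n}\sum_l\sqrt{|T_l|}\ \le\ \sqrt{1-\nu}+(1+\sqrt2)\sqrt\nu+\frac{C\log m\,\log^2n}{\sqrt n}.\tag{10}$$
By Theorem 5 and (G5), $R$ is the average of the middle quantity over the two classes, up to $O_*(\varepsilon)$.

The lower bound is subadditivity of the square root. For the upper bound we follow Town et al. (2026) in taking a union bound over the order of the neurons.

A point counted in $N_l$ is missed by $j_1$ and is initially inactive for $j_2,\dots,j_l$. For a fixed tuple of distinct neurons, condition on the data and on neuron $j_1$. By (G2), the tail of the number of such points is at most $2^l$ times that of $\mathrm{Bin}(N_1,2^{1-l})$. Put $L=C\log m\log n$. Bernstein's inequality and a union bound give
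$$\sqrt{N_l}\le\sqrt{2^{1-l}N_1}+\sqrt L\qquad\text{for all }l\le\log_2n+2.$$

Let $k$ be the first index with $2^{1-k}N_1\le L$. The sets after $T_k$ contribute at most $N_k\le4L$ to the sum in (10). For $l<k$, put $\omega_l=\sqrt{2^{-l}N_1}$, so that $N_l\le2\omega_l^2+C\omega_l\sqrt L$. Using $\sqrt x\le x/(2\omega_l)+\omega_l/2$ and summing by parts,
$$\sum_{l<k}\sqrt{N_l-N_{l+1}}\le\omega_1+\big(1-2^{-1/2}\big)\sum_{l\ge2}\omega_l+\frac12\sum_{l\ge1}\omega_l+Ck\sqrt L=(1+\sqrt2)\sqrt{N_1}+Ck\sqrt L.$$
This proves (10).

### C.2 Items 1, 2 and 5

By Lemma 2 and Theorem 3, the number of points missed by a given neuron lies between two binomial counts, outside the exceptional event of that theorem. Note that $q\le C(1+\kappa)^{-8}$. Chernoff's inequality and a union bound then give the following with high probability, for all neurons simultaneously.

- In item 1, the missed fraction is at most $C(q+\log(m)/n)$.
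- In item 2, it lies between $cq$ and $0.3$.
- In item 5, it lies between $\frac18-o(1)$ and $\frac14+o(1)$.

Proposition 4 applies in each case, so we may insert these bounds into (10). For item 5,
$$\sqrt{7/8}+\sqrt{1/8}>1.288,\qquad \sqrt{3/4}+(1+\sqrt2)/2<2.074.$$

### C.3 Widths above the threshold

By Theorem 5(2) and (G5), it suffices to find in each class a friendly neuron that misses no point. Fix a large constant $\kappa_0$.

If $\kappa\le\kappa_0$, the hypothesis of item 3 gives $m2^{-n}\to\infty$ when $C$ is large. By (G2), some friendly neuron is then active on the whole class from the start.

Now let $\kappa\ge\kappa_0$. Define the leave-one-out fields and a set of difficult points by
$$f_i=\sqrt{d/n}\;x_i^\top x_{I_+\setminus\{i\}},\qquad W=\{i\in I_+:f_i<\kappa^{-3/2}\}.$$
By (G4), with high probability $|W|$ is at most a binomial variable of mean $(1+O(\kappa^{-1/2}))nq$.

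*On the event (G3), a regular neuron that is initially active on all of $W$ misses no point.* Suppose instead that its missed set $U$ is nonempty. By (4), $|U|\le2\kappa^{-4}n$. For $i\in U$, letting $\tau\to\infty$ and using (1) gives $x_i^\top x_{I_+\setminus U}\le O_*(\varepsilon^2)$. Since $i\notin W$,
$$\sqrt{d/n}\;x_i^\top x_{U\setminus\{i\}}\ge\tfrac12\kappa^{-3/2}.$$
By (G3), the average of the left side over $i\in U$ is at most $C\kappa^{-2}\sqrt{\log\kappa}$. This is a contradiction for large $\kappa_0$.

Condition on the data. By (G2), a neuron has the right sign and is active on all of $W$ with probability at least $2^{-|W|}/4$. By Markov's inequality, with high probability its conditional probability of being irregular is at most $e^{-cn/(2\kappa^8)}$. This is below $2^{-|W|}/8$, since with high probability $|W|\le Cnq+\log n$.

The neurons are conditionally independent. One of them therefore succeeds with high probability, provided $\log_2m-|W|\to\infty$ in probability. As $m\to\infty$, this holds in item 3 and in the first half of item 4.

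### C.4 Widths below the sharp threshold

Let $\kappa\to\infty$ and $\log_2m\le(1-\eta)nq$, so that $nq\to\infty$. With high probability all neurons are regular. By (10), it suffices to show that each misses at least $\eta'nq$ points, for some $\eta'=\eta'(\eta)>0$.

For $W\subseteq I_+$, put
$$H_W=\{x:x^\top x_{I_+\setminus W}<0\},\qquad f_i^W=\sqrt{d/n}\;x_i^\top x_{I_+\setminus(W\cup\{i\})}.$$
Call $W$ *admissible* if the following hold, where the $o(\cdot)$ terms are deterministic and decay slowly enough:

- (a) $|W|=(1+o(1))nq$;
- (b) all but at most $\kappa^{-3}|W|$ points of $W$ lie in $H_W$;
- (c) only $o(nq)$ points of $I_+\setminus W$ have $f_i^W<0$.

**An admissible set exists with high probability.** Take $W=\{i:f_i<-\kappa^{-3/2}\}$. By (G4), both $W$ and $\{i:f_i<\kappa^{-3/2}\}$ have size $(1+o(1))nq$. By (G3), every $W'\subseteq I_+$ with $|W'|\le|W|$ satisfies
$$\sum_{i\in W'}(f_i-f_i^W)^2\le C\kappa^2q\,|W|.$$
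So at most $\kappa^{-3}|W|$ points have $|f_i-f_i^W|\ge\kappa^{-3/2}$. This gives (b) and (c).

**A bound for each fixed set.** Fix a positive neuron and a set $W$ satisfying (a). We bound the probability that $W$ is admissible, and that the neuron is regular and misses fewer than $\eta'nq$ points. There are three factors.

First, (c) depends only on the points outside $W$. By (G4) applied to those points, and the binomial lower tail, it has probability at most $e^{-(1-o(1))nq}$.

Second, condition on $u$ and on all points outside $W$. We may assume that they satisfy the bounds in (G1), so $H_W$ has probability $(1+o(1))q$. Since $\kappa^{-3}\log(1/q)\to0$, property (b) has conditional probability at most $e^{o(nq)}q^{|W|}$.

Third, condition also on which points of $W$ lie in $H_W$, and on the values of those that do not. The former are independent with law $P(\cdot\mid H_W)$, and we apply Lemma 2 to them.

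For a regular neuron, the corresponding value of $\Gamma(\infty)$ is at least $\frac12-o(1)$. Indeed, in the coupling of Appendix A.2, the quantity $\sqrt{d/n}\,x^\top x_{I_+\setminus W}$ equals $(1-|W|/n)Y(1)$ plus a centered Gaussian variable, up to an error $1/n$. That variable has variance at most $2q$ and is independent of $Y(1)$. So all but $o(q)$ of the probability of the event (5) lies in $H_W$.

The third factor is therefore at most
$$\mathbb P\Big(\mathrm{Bin}\big((1-o(1))nq,\ \tfrac12-o(1)\big)<\eta'nq\Big)\le2^{-(1-\eta/2)nq}$$
for small enough $\eta'$.

**Summing over $W$.** We have $\sum_Wq^{|W|}\le(1+q)^n\le e^{nq}$, which cancels the first factor. The total is at most $2^{-(1-\eta/2-o(1))nq}$. A union bound over the $m\le2^{(1-\eta)nq}$ neurons finishes the proof. ∎

## D Auxiliary results

We use the following bound (Davidson and Szarek, 2001). For $k\le d$, all singular values of a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $(\sqrt k+t)/\sqrt d$ of $1$, with probability at least $1-2e^{-t^2/2}$. Let $\Xi$ be the matrix with rows $\xi_i^\top$.

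**(G1)** *For a given neuron with direction $u$, with probability at least $1-Ce^{-n}$,*
$$\|K-\mathrm I\|\le\varepsilon,\qquad \|\Xi\mu\|\le\varepsilon\|\mu\|,\qquad \|Xu\|\le\varepsilon,\qquad |\mu^\top u|\le\varepsilon\|\mu\|.$$

The last three bounds are $\chi^2$ tail estimates. For the first, expand $K=(y\mu^\top+\Xi)(y\mu^\top+\Xi)^\top$. Then use the singular value bound, the second inequality, and $n\|\mu\|^2=\kappa\sqrt{n/d}$.

**(G2)** *If $\|K-\mathrm I\|\le\varepsilon$, then each initial activation pattern on a class has conditional probability within a factor $2$ of $2^{-n}$.*

The pattern is the sign vector of a centered Gaussian vector whose covariance lies between $(1-\varepsilon)\mathrm I$ and $(1+\varepsilon)\mathrm I$. Comparing densities with these two isotropic laws loses a factor of at most $((1+\varepsilon)/(1-\varepsilon))^{n/2}\le2$.

**(G3)** *With high probability, for all $\nu$, every principal block $K'$ of $K$ indexed by $\nu n$ points of one class satisfies*
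$$\sqrt{d/n}\,\|K'-\mathrm I\|\le C\big(\sqrt{\nu\log(3/\nu)}+\kappa\nu\big).$$

Apply the singular value bound with $t^2=C\nu n\log(3/\nu)$ and take a union bound over subsets. The terms involving $\mu$ are treated as in (G1).

**(G4)** *Let $\kappa$ be large, and let $S$ be a fixed set of $n'\ge(1-2q)n$ points of $I_+$. There are independent standard normal variables $g_i$ such that, with probability at least $1-e^{-cn/\kappa^4}$,*
$$\sqrt{d/n'}\;x_i^\top x_{S\setminus\{i\}}=\kappa+g_i+O(\kappa^{-2})\qquad\text{for all }i\in S.$$

The centered points $x_i-x_S/n'$ are independent of $x_S$. So we can write
$$x_i^\top x_{S\setminus\{i\}}=\frac{\|x_S\|^2}{n'}-\|x_i\|^2+\frac{\|x_S\|}{\sqrt d}(g_i-\bar g),$$
where $\bar g$ is the mean of the $g_i$. By Gaussian and $\chi^2$ tail bounds, with the stated probability:

- $\|x_S\|^2/n'=1+n'\|\mu\|^2$ and $\|x_i\|^2=1$, each up to $O(\kappa^{-2}\sqrt{n/d})$;
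- $|\bar g|\le\kappa^{-2}$ and $\max_i|g_i|\le n$.

It remains to note that $\sqrt{dn'}\,\|\mu\|^2=\kappa+O(\kappa q)$.

**(G5)** *If $\|K-\mathrm I\|\le\varepsilon$, then $\frac12\|\theta_{\rm opt}\|^2=2\sqrt n\,(1+O(\varepsilon))$.*

For any interpolator and either sign $s$, summing the outputs over $I_s$ gives
$$n\le\sqrt n\,\|X\|\sum_{j:\,sa_j>0}|a_j|\,\|w_j\|.$$
Together with $|a_j|\|w_j\|\le(a_j^2+\|w_j\|^2)/2$, this gives the lower bound. The upper bound is attained by two balanced neurons, one of each sign $s$, with $|a|\,w=X^\top K^{-1}\mathbf 1_{I_s}$.

**Proof of Proposition 4.** The first claim is part of (G1). By symmetry and (G2), Assumption 4(i) fails with probability at most $2n(3/4)^m+2m2^{-n}+o(1)$, which tends to zero.

For Assumption 4(ii), condition on $x_S$, which we may assume has norm at least $1/2$. Then $x_i^\top x_S$ is Gaussian with standard deviation at least $1/(2\sqrt d)$. A union bound over $S$ and $i$ gives failure probability at most
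$$Cn2^n\cdot n^{2B}\varepsilon^2\sqrt d=Cn^{2B+3}\,2^n/\sqrt d .$$
This tends to zero when $d\ge5^n$. ∎
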